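# Estimation of the Discrete Drift of a Mean-Reverting Diffusion Up To and Beyond the Range of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe, at step $d\le1$, a stationary diffusion with unknown Lipschitz coefficients. Its volatility is bounded above and away from zero, and its drift points strictly inwards outside a compact set. We find, up to constants, the minimax risk for the conditional mean increment on $[-c,c]$, under supremum loss truncated at 1. The rate depends on the sample size, on $d$, and on lower bounds for the density on the interval and for the size of the drift at its endpoints. The matching lower bound holds whenever these two constraints are nearly attained by a diffusion with constant volatility. For fixed $d$ and linear mean reversion, uniform consistency is possible on the range of the sample enlarged by $\Delta_n$ if and only if $\Delta_n=o((\log n)^{1/4})$. The counterexamples to a larger margin are $\widetilde\rho$-mixing.

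**Keywords:** *Diffusion equation, Drift coefficient, Extrapolation, Increasing compact sets, Minimax lower bound, $\widetilde\rho$-mixing sequences.*

## 1. Introduction

Consider a stationary solution, with marginal density $f$, of
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t ,$$
observed at the times $0,d,\dots,nd$. Regressing the increments on the positions estimates the *discrete drift*
$$\mu_d(x)=E(X_d-X_0\mid X_0=x),$$
and $\mu_d/d$ approaches $\mu$ as $d\to0$.

Pham [11] studied the kernel estimate of this regression. For $\widetilde\rho$-mixing observations, Arfi [2] states its almost sure uniform convergence on increasing sets $C_n=[-c_n,c_n]$ on which $f\ge\gamma_n$. His bandwidth conditions force $n\gamma_n\ge n^\xi$ for some $\xi>0$. The general bounds of Hansen [8] on expanding sets also require $n\gamma_n\to\infty$.

The minimax theory has been developed in other settings. Hoffmann [9] treats high frequency data on a fixed compact set. Gobet, Hoffmann and Reiß [7], Chorowski [5] and Nickl [10] treat diffusions reflected in a bounded domain. Aeckerle-Willems and Strauch [1] use a continuous record and a supremum norm whose weight suppresses the tails. For independent data, Gaïffas [6] gives pointwise regression rates where the design density degenerates. We know of no earlier minimax lower bound for $\mu_d$ on increasing sets.

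Here we determine how large $C_n$ can be and how small the error can be, for the class of diffusions defined in Section 2. It turns out that $n\gamma_n\to\infty$ is not necessary. Where the drift is strong, $\mu_d$ is almost affine even though $\mu$ is only Lipschitz, so it can be extrapolated to an unbounded distance beyond the data.

The main work is the lower bound. As in [7] and [10], we perturb the coefficients while keeping $f$ fixed. On a bounded domain one can use a positive lower bound for the transition density. No such bound is available here. Lemma 8 replaces it with an information bound that is uniform in $d$ and in the location of the perturbation.

**Definition** (Bradley [4]). Let $\widetilde\rho(k)$ be the supremum of the correlations between square integrable functions of $(X_{jd})_{j\in S}$ and of $(X_{jd})_{j\in S'}$, over finite sets $S,S'$ at distance at least $k$. The sequence is *$\widetilde\rho$-mixing* if $\widetilde\rho(k)<1$ for some $k$.

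## 2. The Model, the Notation, Some Definitions

Fix $L\ge4$. The class $\Theta_L$ consists of the pairs $\theta=(\mu,\sigma)$ such that:

**(H.1)** $\mu$ and $\sigma$ are of class $C^1$, with $|\mu'|\le L$ and $|\sigma'|\le L$.

**(H.2)** $1/L\le\sigma\le L$.

**(H.3)** $\mu(x)\operatorname{sgn}(x)\le-1/L$ for $|x|\ge L$.

Put $a=\sigma^2/2$ and $\beta=1+|\mu|$. The invariant law $\pi=f\,dx$ satisfies $(af)'=\mu f$. The semigroup $P_t$ is symmetric in $L^2(\pi)$, with generator
$$\mathcal Lg=ag''+\mu g'=f^{-1}(afg')'.$$
We write $T=nd$, $u_t(x)=E_xX_t$ and $m=\mu_d/d$. Throughout, $0<d\le1$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$.

Given $c\ge1$, $\gamma>0$ and $b\ge1$, let $\Theta_L(c,\gamma,b)$ be the subclass, assumed nonempty, on which:

**(H.4)** $f\ge\gamma$ on $C=[-c,c]$, and $\beta(\pm c)\ge b$.

The minimax risk is
$$\mathcal R=\inf_{\widehat m}\ \sup_{\theta\in\Theta_L(c,\gamma,b)}E_\theta\min\Big(1,\ \sup_{C}|\widehat m-m|\Big),$$
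where $\widehat m$ ranges over all estimators based on $X_0,X_d,\dots,X_{nd}$. We denote by $\mathcal R_0$ the same quantity with $\mu$ in place of $m$.

A lower bound needs (H.4) to be an effective constraint.

**Definition.** The triple $(c,\gamma,b)$ is *admissible* if there is $\theta_0\in\Theta_{L/2}(c,2\gamma,b)$, with constant volatility, such that $f_0(c)\le L\gamma$ and $\beta_0(c)\le Lb$.

For example, take the Ornstein–Uhlenbeck process $\mu_0(x)=-x$, $\sigma_0=\sqrt2$, whose density $\varphi$ is standard normal. It makes $(c,\varphi(c)/2,1+c)$ admissible for every $c\ge1$.

For $h>0$ define
$$\omega(h)=\frac{h^3}{h^2+dbh+d},\qquad G(h)=\gamma\,\frac{e^{bh}-1}{b},\qquad v(h)=\left(\frac{\log\big(e+\frac1{bh}\big)}{T\,G(h)}\right)^{1/2}.$$
Here $\omega$ will be a bias, $G$ the mass of a window at the edge of $C$, and $v$ a stochastic error. The function $\omega$ increases from $0$ to $\infty$, and $v$ decreases from $\infty$ to $0$. Set
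$$r=\min\Big(1,\ \inf_h\max(\omega(h),v(h))\Big),\qquad r_0=\min\Big(1,\ \inf_h\max(h,v(h))\Big).$$
We shall use the elementary facts
$$\omega(h)\asymp\min\Big(h,\frac{h^2}{db},\frac{h^3}d\Big),\qquad \varepsilon^3\omega(h)\le\omega(\varepsilon h)\le\varepsilon\,\omega(h)\quad(0<\varepsilon\le1).\tag{2.1}$$

## 3. Main Results

**Theorem 1.** *For all $n,d,c,\gamma,b$ we have $\mathcal R\lesssim r$. If $(c,\gamma,b)$ is admissible, then $\mathcal R\asymp r$.*

**Corollary 2.** *Let $d,c,\gamma,b$ depend on $n$, with $(c,\gamma,b)$ admissible.*

*(i) $\mathcal R\to0$ if and only if*
$$nd\gamma\,\exp\big(\varepsilon b(1+\sqrt{db})\big)\to\infty\quad\text{for every }\varepsilon>0 .$$

*(ii) For the drift itself, $r_0\lesssim\mathcal R_0\lesssim r_0+\sqrt d+dc$. If $dc\to0$, then $\mathcal R_0\to0$ if and only if $nd\gamma e^{\varepsilon b}\to\infty$ for every $\varepsilon>0$.*

The next result concerns a single diffusion and almost sure convergence, as in [2]. For a deterministic sequence $\Delta_n\ge0$, let
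$$D_n=\Big[\min_{j\le n}X_{jd}-\Delta_n,\ \max_{j\le n}X_{jd}+\Delta_n\Big].$$

**Theorem 3.** *Fix $d\in(0,1]$.*

*(i) There are estimators $\widehat\mu_n$, depending only on the data, with the following property. For every $L$ and every $\theta\in\Theta_L$ with $\liminf_{|x|\to\infty}|\mu(x)/x|>0$,*
$$\sup_{D_n}|\widehat\mu_n-\mu_d|=O\left(\frac{(1+\Delta_n)^2}{\sqrt{\log n}}\right)\quad a.s.,$$
*with a constant depending on $\theta$ and $d$.*

*(ii) Suppose $\limsup\Delta_n/(\log n)^{1/4}>0$. For any sequence of estimators there is a $\widetilde\rho$-mixing diffusion, with $\sigma=\sqrt2$ and a smooth drift satisfying $-\frac32\le\mu'\le-\frac12$, for which $\sup_{D_n}|\widehat\mu_n-\mu_d|$ does not tend to $0$ in probability.*

**Remark.** For fixed $d$, put $\nu=n\gamma/b^7$. Solving $\omega=v$ gives, with constants that also depend on $d$,
$$r\asymp\begin{cases}\big(\log(e\nu)/(n\gamma)\big)^{3/7},&\nu\ge1,\\[2pt] \min\big(1,\ b^{-3}\log^2(e/\nu)\big),&\nu\le1.\end{cases}$$
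On a fixed interval this is Stone's rate [12] for three derivatives.

For the Ornstein–Uhlenbeck triples, the risk at $c=\sqrt{2\log n}$ has order $(\log\log n)^2/(\log n)^{3/2}$. Consistency is possible exactly when
$$c_n\le\sqrt{2\log n}+o\big((\log n)^{1/4}\big),$$
whereas the conditions of [2] require $c_n\le\sqrt{2(1-\xi)\log n}$.

**Remark.** When $\theta_0$ is the Ornstein–Uhlenbeck process, all diffusions in our lower bounds are $\widetilde\rho$-mixing, by Lemma 10. Their densities have Gaussian tail bounds and two bounded derivatives. The lower bounds therefore remain valid under the conditions on the process in (A.1)–(A.6) of [2].

**Remark.** The estimator in Theorem 1 uses $L,c,\gamma,b$. The lower bound there treats $\sigma$ as unknown, and we do not claim the same rate for known $\sigma$. The lower bounds in Corollary 2(ii) and Theorem 3(ii) hold with $\sigma$ known. Unbounded volatilities, which [2] allows, are not covered.

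## 4. Preliminary Results

Statements about the positive half-line also hold, by symmetry, on the negative one.

Let $x_s$ solve $\dot x_s=\mu(x_s)$ with $x_0=x$, and start $X$ at $x$. Gronwall's inequality gives, for $s\le1$ and each fixed $k$,
$$|x_s-x|\asymp s|\mu(x)|,\qquad \|X_s-x_s\|_{L^k}\lesssim\sqrt s.\tag{4.1}$$

**Lemma 4.** *There is $\kappa\in(0,1)$, depending only on $L$, such that for $\theta\in\Theta_L$ and $0\le x\le y$,*
$$e^{-\kappa^{-1}\int_x^y\beta}\lesssim\frac{f(y)}{f(x)}\lesssim e^{-\kappa\int_x^y\beta},\qquad \int_x^\infty f\lesssim\frac{f(x)}{\beta(x)}.\tag{4.2}$$
*For any interval $I$, the count $N_I=\#\{j<n:X_{jd}\in I\}$ satisfies*
$$P\big(|N_I-n\pi(I)|>n\pi(I)/2\big)\lesssim\frac1{T\pi(I)}.\tag{4.3}$$

**Proof.** We have $(\log af)'=\mu/a$. On $[L,\infty)$ we have $-\mu/a\asymp\beta$, and on $[0,L]$ both functions are bounded. This gives the bounds on the ratio. The tail bound follows because $\beta\ge\beta(x)/2$ on $[x,x+\beta(x)/(2L)]$ and $\beta\ge1$ everywhere.

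For bounded smooth $g$ with $g(0)=0$, the tail bound gives
$$\int_0^\infty g^2f=2\int_0^\infty g(x)g'(x)\Big(\int_x^\infty f\Big)dx\lesssim\int_0^\infty|gg'|f .$$
By Cauchy–Schwarz, $\mathcal L$ has a spectral gap $\gtrsim1$. Hence $\operatorname{Var}N_I\lesssim n\pi(I)/d$, and Chebyshev's inequality gives (4.3). ∎

**Lemma 5.** *Let $\theta\in\Theta_L$.*

*(i) For $t\le1$ we have $e^{-Lt}\le u_t'\le e^{Lt}$. The function $m''$ is Lipschitz, and*
$$|m'|\lesssim1,\qquad |m''|\lesssim\frac1{d\beta},\qquad |m'''|\lesssim\frac1d\quad a.e.\tag{4.4}$$

*(ii) Suppose $(\mu+\phi,\sigma)\in\Theta_L$ with $\phi\ge0$, and mark its quantities with a tilde. Then*
$$\widetilde u_d-u_d\asymp\int_0^d\widetilde P_s\phi\,ds.\tag{4.5}$$
*If $\phi\ge\varepsilon w$ on $[x-w/4,x+w/4]$, the value at $x$ is $\gtrsim\varepsilon w\min(d,w^2,w/\widetilde\beta(x))$.*

**Proof.** (i) Solutions driven by the same Brownian motion stay ordered. The logarithmic time derivative of their mean distance lies in $[-L,L]$. This bounds $u_t'$, hence $m'$, and shows that $z=P_t\mu$ has Lipschitz constant $O(1)$.

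The backward equation reads $au_t''+\mu u_t'=z$. So $y=au_t''=z-\mu u_t'$ is locally Lipschitz with at most linear growth, and
$$y'+\frac\mu a\,y=z'-\mu'u_t'=O(1).$$
Equivalently, $(afy)'=O(f)$. Integrating from $x$ to infinity and using (4.2) gives $|y|\lesssim1/\beta$. The displayed equation then gives $|y'|\lesssim1$. At $t=d$ we have $m''=y/(ad)$, and (4.4) follows.

(ii) Itô's formula for $u_{d-s}(\widetilde X_s)$ gives $\widetilde u_d-u_d=\int_0^d\widetilde P_s(\phi u'_{d-s})\,ds$, which proves (4.5). By (4.1), $|\widetilde X_s-x|\le w/4$ with probability at least $1/2$, as long as $s\le d$ is below a small multiple of $\min(w^2,w/\widetilde\beta(x))$. ∎

Itô's formula also gives $X_d-u_d(X_0)=\int_0^du'_{d-s}(X_s)\sigma(X_s)\,dW_s$. Therefore
$$S_I=\sum_{j<n}1_I(X_{jd})\big(X_{jd+d}-u_d(X_{jd})\big)$$
is the final value of a continuous martingale with bracket $O(dN_I)$. For some $\kappa_1\gtrsim1$, the exponential martingale inequality yields
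$$P(|S_I|>t,\ N_I\le l)\le2\exp\big(-\kappa_1t^2/(dl)\big).\tag{4.6}$$

**Lemma 6.** *Let $J\subset[0,\infty)$ be a compact interval of length at least $10h/\kappa$. There is an estimator such that, for all $\theta\in\Theta_L$ with $\beta\ge b/2$ on $J$ and $f(\max J)\ge\gamma$,*
$$E\min\Big(1,\sup_J|\widehat m-m|\Big)\lesssim\omega(h)+v(h)+v(h)^2\Big(1+\frac1{bh}\Big).$$

**Proof.** Cut $J$ into at least five cells $I_1,I_2,\dots$ of equal length $H\in[2h/\kappa,4h/\kappa]$, numbered from the right. By (4.2),
$$\pi(I_k)\gtrsim e^{(k-1)bh}G(h).$$
Let $\Omega$ be the event that every $N_{I_k}/(n\pi(I_k))$ lies in $[1/2,3/2]$. By (4.3), $P(\Omega^c)\lesssim v(h)^2(1+1/(bh))$.

Put $Y=\max_k|S_{I_k}|/(dN_{I_k})$. By (4.6) there is $\kappa_2\gtrsim1$ such that, whenever $y=\kappa_2TG(h)t^2\ge1$,
$$P(Y>t,\ \Omega)\le2\sum_k\exp\big(-ye^{(k-1)bh}\big)\le2e^{-y}\Big(1+\frac1{bh}\Big).$$
Thus $E(Y1_\Omega)\lesssim v(h)$.

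Let $i\in\{1,2,3\}$ be the index of the smallest of $h$, $h^2/(db)$, $h^3/d$. For each cell choose a block of five consecutive cells containing it, and select $i$ pairwise nonadjacent cells of that block. On the given cell, let $\widehat m$ be the polynomial of degree less than $i$ whose empirical mean on each selected cell equals that of the responses $(X_{jd+d}-X_{jd})/d$. Put $\widehat m=0$ if some cell is empty.

Suppose a polynomial of degree less than $i$ has these $i$ means bounded by $t$. By the intermediate value theorem it is bounded by $t$ at $i$ points that are at least $H$ apart. By Lagrange's formula it is $O(t)$ on the block. Taking $t=0$ shows that $\widehat m$ is well defined.

Apply the same bound to $\widehat m$ minus a Taylor polynomial of $m$. By (4.4) and (2.1), $\sup_J|\widehat m-m|\lesssim\omega(h)+Y$ on $\Omega$. ∎

The first part of the next lemma is the coupling by change of measure of [3] and [14]. We include the short proof.

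**Lemma 7.** *Suppose $\sigma\in C^2$, $\sigma\asymp1$, $|\sigma'|\lesssim1$ and $|(\mu/\sigma-\sigma'/2)'|\lesssim1$. Fix $\ell>1$ and write $[g]_t=(P_t|g|^\ell)^{1/\ell}$. For $0<t\le1$, bounded $g$ and intervals $I$, with constants that may depend on $\ell$,*
$$P_t|g|(x)\le e^{O((x-y)^2/t)}[g]_t(y),\qquad |\partial_xP_tg|\lesssim\frac{[g]_t}{\sqrt t},\qquad P_t1_I\lesssim\Big(\frac{|I|}{\sqrt t}\Big)^{1/2}.\tag{4.7}$$
*For $g\in C_c^\infty$,*
$$|\partial_tP_tg|+\sqrt t\,|\partial_x\partial_tP_tg|\lesssim t^{-1/2}(\beta+t^{-1/2})\,[g]_t.\tag{4.8}$$
*If $\sigma$ is constant, then also $|\partial_x^2P_t\mu|\lesssim t^{-1/2}$.*

**Proof.** The bi-Lipschitz change of variable $x\mapsto\int_0^x\sigma^{-1}$ reduces the claims to the case $dX=B(X)dt+dW$, with $|B'|\lesssim1$ and $|B|\lesssim\beta$.

Start $X$ at $y$, and add to it the affine function of time that goes from $x-y$ to a number $\delta$ on $[0,t]$. The sum solves the same equation with an extra drift $O((|x-y|+|\delta|)/t)$. Hence
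$$P_tg(x)=E_y[R\,g(X_t+\delta)],$$
where $R$ is the Girsanov density that removes this drift.

With $\delta=0$, Hölder's inequality gives the first bound in (4.7). It also gives the second, since every fixed $L^k$ norm of $R-1$ is $O(|x-y|/\sqrt t)$ as $x\to y$. With $x=y$ and $0\le\delta\le\sqrt t$, we get $(P_t1_I(x))^2\lesssim P_x(X_t+\delta\in I)$. Averaging over $\delta$ gives the third bound.

The derivative $g_t=\partial_xP_tg$ equals $E[g'(X_t)\exp\int_0^tB'(X_s)ds]$. Thus
$$g_t=P_{t-t_0}g_{t_0}+\int_{t_0}^tP_{t-s}(B'g_s)\,ds .$$
Take $t_0=t/2$ and use the gradient bound twice, together with $P_{t-s}[g]_s^\ell=[g]_t^\ell$. This gives $|g_t'|\lesssim t^{-1}[g]_t$. The bound on $\partial_tP_tg=\frac12g_t'+Bg_t$ follows.

For the mixed derivative, write $\partial_tP_tg=P_{t/2}(\mathcal LP_{t/2}g)$ and apply the gradient bound with exponent $\sqrt\ell$. Hölder's inequality then gives (4.8), because $\|B(X_{t/2})\|_{L^k}\lesssim1+|B(x)|$ by (4.1).

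The last claim follows from the same formula with $t_0=0$, since $\mu'$ is bounded. ∎

Under (H.4) we have $b\le1+L(c+L)\le2L^2c$. Hence the interval
$$J_1=[c-b/(4L^2),\ c]$$
lies in $[c/2,c]$, and $\beta\ge b/2$ on it.

**Lemma 8.** *Let $\theta_0$ be as in the definition of admissibility, and write $f=f_0$ and $a=\sigma_0^2/2$. Let $\alpha$ be smooth and supported in an interval $I$ in the right half of $J_1$, with*
$$\int\alpha/f=0,\qquad|\alpha|\le\tfrac12,\qquad b|\alpha'|+|\alpha''|\le1.$$
*For $\tau\in[0,1]$, consider the diffusion with invariant density $f$ and coefficients*
$$a_\tau=\frac a{1+\tau\alpha},\qquad \mu_\tau=\frac{(a_\tau f)'}f=\frac{\mu_0}{1+\tau\alpha}-\frac{a\tau\alpha'}{(1+\tau\alpha)^2}.\tag{4.9}$$
*Let $q_\tau$ be the density of $(X_0,X_d)$, and put $\Phi(x)=f(x)\int_{-\infty}^x\alpha/f$. Then, for $p=2$ and $p=4$,*
$$\iint|q_1^{1/p}-q_0^{1/p}|^p\lesssim d^{-p/2}\int|\Phi|^pf.$$

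**Proof.** We have $|\mu_\tau|\lesssim b$ on $I$. Hence $|\mu_\tau\sigma_\tau'|\lesssim1$, and Lemma 7 applies uniformly in $\tau$. Note that $\Phi$ is supported in $I$. Write $Q_\tau g=\iint gq_\tau$ and $p'=p/(p-1)$.

*Step 1: the derivative in $\tau$.* Let $g=g_1\otimes g_2$ with $g_i\in C_c^\infty$. Put $U_s=P_s^\tau g_1$ and $V_s=P_s^\tau g_2$. Duhamel's formula gives
$$Q_{\tau'}g-Q_\tau g=-\int_0^d\!\!\int(a_{\tau'}-a_\tau)\,(P_s^{\tau'}g_1)'\,V_{d-s}'\,f\,dx\,ds .$$
By the energy inequality, $(P_s^{\tau'}g_1)'$ is continuous in $\tau'$ as an element of $L^2(ds\otimes\pi)$. Therefore
$$\partial_\tau Q_\tau g=\frac1a\int_0^d\!\!\int\Big(\frac\Phi f\Big)'(a_\tau fU_s')(a_\tau fV_{d-s}')\,dx\,ds .$$
Integrating by parts in $x$, with dots denoting time derivatives,
$$\partial_\tau Q_\tau g=-\frac1a\int\Phi\,a_\tau f\int_0^d\big(\dot U_sV_{d-s}'+U_s'\dot V_{d-s}\big)\,ds\,dx .$$
The part of the inner integral over $[0,d/2]$ equals
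$$U_{d/2}V_{d/2}'-U_0V_d'+\int_0^{d/2}\big(U_s\dot V_{d-s}'+U_s'\dot V_{d-s}\big)\,ds.\tag{4.10}$$
The other part has the same form, with the two variables of $g$ exchanged. By linearity, these identities extend to finite sums $g$ of such products.

Take $\ell=5/4$, so that $\ell<p'$, and define
$$F_s(x)^\ell=(P^\tau_s\otimes P^\tau_{d-s})|g|^\ell(x,x)=E_\tau\big(|g(X_0,X_d)|^\ell\mid X_s=x\big).$$
The second equality uses reversibility. Applying Lemma 7 in each variable, we bound (4.10) on $I$ by a constant times
$$d^{-1/2}\Big(F_0+F_{d/2}+(b+d^{-1/2})\int_0^{d/2}s^{-1/2}F_s\,ds\Big).\tag{4.11}$$

*Step 2: removing the factor $b$.* We claim that, for some $\kappa_3\gtrsim1$,
$$\|1_IF_s\|_{L^{p'}(\pi)}\lesssim e^{-\kappa_3b^2s}\,\|g\|_{L^{p'}(Q_\tau)},\qquad0\le s\le d/2.\tag{4.12}$$
For $s=0$ this is Jensen's inequality. For $s>0$, use the first bound in (4.7) in each variable, with exponent $p'/\ell$:
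$$F_s(x)^{p'}\le e^{O(\delta^2/s)}\,E_\tau\big(|g(X_0,X_d)|^{p'}\mid X_s=x-\delta\big).$$
For $x\in I$ and $0\le\delta\le|J_1|/2$, (4.2) gives $f(x)\lesssim e^{-\kappa b\delta/2}f(x-\delta)$. Hence
$$\int_IF_s^{p'}f\lesssim e^{O(\delta^2/s)-\kappa b\delta/2}\,Q_\tau|g|^{p'} .$$
Taking $\delta$ to be a small multiple of $bs$ proves (4.12).

Now $(b+d^{-1/2})\int_0^{d/2}s^{-1/2}e^{-\kappa_3b^2s}ds\lesssim1$. So (4.11), (4.12) and Hölder's inequality give
$$|\partial_\tau Q_\tau g|\le A_p\|g\|_{L^{p'}(Q_\tau)},\qquad A_p\lesssim d^{-1/2}\|\Phi\|_{L^p(\pi)}.\tag{4.13}$$

*Step 3: integration in $\tau$.* The integrated form of (4.13) extends by density to bounded Borel $g$. Let $(E_i)$ be a finite partition of $\mathbb R^2$ into sets of positive measure. The functions $\tau\mapsto Q_\tau(E_i)$ are positive and Lipschitz. Duality over step functions gives, for almost every $\tau$,
$$\sum_i\frac{|\partial_\tau Q_\tau(E_i)|^p}{Q_\tau(E_i)^{p-1}}\le A_p^p .$$
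Thus the vector $(Q_\tau(E_i)^{1/p})_i$ moves with speed at most $A_p/p$ in the $p$-norm, and
$$\sum_i|Q_1(E_i)^{1/p}-Q_0(E_i)^{1/p}|^p\le A_p^p .$$
Refine the partitions along a sequence that generates the Borel sets. Martingale convergence and Fatou's lemma finish the proof. ∎

The following testing argument is standard; see [13, Chapter 2].

**Lemma 9.** *Let $\mathbb P_0,\dots,\mathbb P_M$, $M\ge1$, be equivalent laws whose targets are at mutual distance at least $2\delta$. Put $\Lambda_k=d\mathbb P_k/d\mathbb P_0$, and suppose $\mathbb P_k(\Lambda_k>eM)\le1/8$ for $k\ge1$. Then any estimator has, under some $\mathbb P_k$, an error of at least $\delta$ with probability at least $1/8$.*

**Proof.** Otherwise there are disjoint events $E_k$ with $\mathbb P_k(E_k)>7/8$. Then $\mathbb P_0(E_k)\ge3/(4eM)$ for $k\ge1$. So $\mathbb P_0(E_0^c)\ge3/(4e)>1/8$, a contradiction. ∎

**Lemma 10.** *In the setting of Lemma 7, suppose $\sigma\cdot(\mu/\sigma-\sigma'/2)'\le-\lambda<0$. Then $\widetilde\rho(k)\le2e^{-\lambda kd}$.*

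**Proof.** After the change of variable in Lemma 7 we have $B'\le-\lambda$. The stationary solution on the whole time axis is then a function of the past Brownian increments.

Let $F$ be a smooth function, with bounded gradient, of the process at a finite set of times $S$. Write $F-EF=\int H_t\,dW_t$. If $(t,t+kd]$ misses $S$, the Clark–Ocone formula gives
$$H_t=E\Big(e^{\int_t^{t+kd}B'(X_s)ds}H_{t+kd}\,\Big|\,\mathcal F_t\Big).$$
The integral of $EH_t^2$ over such $t$ is therefore at most $e^{-2\lambda kd}\operatorname{Var}F$.

If $S$ and $S'$ are at distance at least $kd$, every interval $(t,t+kd]$ misses one of them. Write the covariance by Itô's isometry, split the time integral accordingly, and apply Cauchy–Schwarz to each part. General $F$ follow by density. ∎

## 5. Proof of the Main Results

### 5.1 Proof of Theorem 1: the upper bound

The loss is at most 1, so we may assume that $r$ is below a small constant. Choose $h$ with $\omega(h)=v(h)=r$. Since $\omega(\sqrt b)\ge1/3$, (2.1) gives $h\le(3r)^{1/3}\sqrt b$. Thus Lemma 6 applies on $J_1$. As $r\le h$, it gives risk $O(r)$ there.

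On $J_2=[0,\min J_1]$, apply Lemma 6 with $(\gamma,b,h)$ replaced by $(\gamma',1,h/b)$. By (4.2) we may take $\gamma'\asymp\gamma e^{\kappa b^2/(8L^2)}$. The new bias term is
$$\frac{h^3}{bh^2+db^2h+db^3}\le\omega(h).$$
Since $h\le\sqrt b$, the new stochastic term $\bar v$ satisfies
$$\frac{\bar v^2}{v(h)^2}\le(1+2\log b)\,\frac\gamma{\gamma'}\,b\,e^{bh}\lesssim\frac1b .$$
Hence $\bar v+\bar v^2(1+b/h)\lesssim r$. The interval $[-c,0]$ is treated in the same way. ∎

### 5.2 Proof of Theorem 1: the lower bound

Choose $h$ with $\omega(h)=r$. Then $r\le v(h)$, and $r\le1$ implies $h\le3\sqrt b$.

We shall fix constants $\kappa_0,\eta,K,\varepsilon$ in this order, all depending only on $L$. The constant $K$ is large and the others are small. Implied constants in the separation estimates do not depend on $\eta,K,\varepsilon$. Those in the likelihood estimates do not depend on $\varepsilon$.

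Put
$$w=\kappa_0h,\qquad Z=[c-\kappa_0\max(h,1/b),\ c],\qquad M=\max\big(1,\lfloor1/(Kbh)\rfloor\big).$$
Place intervals $I_1,\dots,I_M$ of length $w$ in $Z$, with centres $x_k$ at least $Kw$ apart.

For small $\kappa_0$, the set $Z$ lies in the right half of $J_1$, where $\beta_0\asymp b$. By (4.2), $f_0(x)\lesssim\gamma e^{O(b(c-x))}$ on $Z$. Decreasing $\kappa_0$ if necessary, we get $\pi_0(I_k)\lesssim G(h)$. Consequently
$$T\pi_0(I_k)\,v(h)^2\lesssim\log(eM).\tag{5.1}$$

We construct $\theta_1,\dots,\theta_M\in\Theta_L(c,\gamma,b)$ which, together with $\theta_0$, satisfy Lemma 9 with $\delta\gtrsim r$. This proves the theorem. We write $u^k$ for $u_d$ under $\theta_k$.

**Case 1: $w\le\eta\max(\sqrt d,db)$.**

*The alternatives.* Let $A=\varepsilon w\min(w,1/b)$. Rescale a fixed nonnegative smooth bump into the interiors of the left and right halves of $I_k$, obtaining $\psi_k^-$ and $\psi_k^+$. Put
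$$\alpha_k=A(\psi_k^--\lambda_k\psi_k^+),$$
with $\lambda_k$ chosen so that $\int\alpha_k/f_0=0$. By (4.2), $\lambda_k\lesssim1$. Hence
$$|\alpha_k|+b|\alpha_k'|+|\alpha_k''|\lesssim\varepsilon .$$

Define $\theta_k$ by (4.9) with $\tau=1$. Then $f_k=f_0$, and the coefficients are unchanged at $\pm c$. The functions $\mu',\sigma,\sigma',\sigma''$ and $\mu\sigma'$ change by $O(\varepsilon)$, and $\mu$ changes by $O(\varepsilon\beta_0)$. So $\theta_k\in\Theta_L(c,\gamma,b)$ for small $\varepsilon$.

In the present case we have
$$A\le\varepsilon w\sqrt d,\qquad A(b+1/w)\asymp\varepsilon w,\qquad Aw\asymp\varepsilon d\,\omega(w)\asymp\varepsilon dr.\tag{5.2}$$

*Separation.* We first show that
$$P_s^k1_{I_k}(x)\lesssim(\eta d/s)^{1/4}\qquad(x\in Z,\ s\le d).\tag{5.3}$$
If $w\le\sqrt{\eta d}$, this follows from (4.7). Otherwise $w\le\eta db$ and $1/b<\sqrt{\eta d}<w$. Then $Z=I_1$, and $|\mu_k|\gtrsim b$ on $Z$ because $b>\eta^{-1/2}$ is large. By (4.1) and Markov's inequality,
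$$P_s^k1_{I_k}(x)\lesssim\frac{w+\sqrt s}{bs}\le\frac{\eta d}s+\sqrt{\frac{\eta d}s}.$$
Since a probability is at most 1, (5.3) follows.

Put $z^k=\mathcal L_ku^k=P_d^k\mu_k$. Duhamel's formula gives
$$z^k-z^0=P_d^k(\mu_k-\mu_0)+\int_0^dP_s^k(\mathcal L_k-\mathcal L_0)P^0_{d-s}\mu_0\,ds .$$
By (4.9), (5.2) and the last claim of Lemma 7,
$$|\mu_k-\mu_0|\lesssim\varepsilon w1_{I_k},\qquad|(\mathcal L_k-\mathcal L_0)P^0_{d-s}\mu_0|\lesssim\varepsilon w\sqrt{\frac d{d-s}}\,1_{I_k}.$$
With (5.3) we obtain
$$|z^k-z^0|\lesssim\eta^{1/4}\varepsilon w\quad\text{on }Z.\tag{5.4}$$

On the falling side of $\psi_k^-$ there is an interval $I_k'$, of length $\asymp w$, on which $\alpha_k\gtrsim A$ and $-\alpha_k'\gtrsim A/w$. On $Z$ we have $-\mu_0\ge b/2-O(1)$. Moreover $(u^k)'\asymp1$ and $|(u^k)''|\lesssim1$ by Lemma 5. So (4.9) gives, for some $\kappa_4\gtrsim1$,
$$(\mathcal L_k-\mathcal L_0)u^k\ge\kappa_4A(b+1/w)-O(A)\quad\text{on }I_k'.$$
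Since $w\le\eta b$, we have $b+1/w\ge\eta^{-1/2}$.

Now fix $\eta$ small. For every $l\ne k$, including $l=0$, we have $\mathcal L_l=\mathcal L_0$ on $I_k$. Using (5.2) and (5.4),
$$\mathcal L_0(u^l-u^k)=z^l-z^k+(\mathcal L_k-\mathcal L_0)u^k\gtrsim\varepsilon w\quad\text{on }I_k'.$$
Integrate this against a nonnegative bump rescaled to $I_k'$, and move the derivatives onto the bump. This gives
$$\varepsilon w\lesssim(w^{-2}+b/w)\sup_{I_k'}|u^l-u^k| .$$
By (5.2), $\sup_C|m_l-m_k|\gtrsim\varepsilon r$.

*The likelihood.* By (4.2) and (5.2), the function $\Phi$ of Lemma 8 satisfies $|\Phi|\lesssim Aw1_{I_k}\lesssim\varepsilon dr1_{I_k}$. Let $\mathcal H_p$ be the left side of the inequality in that lemma. By (5.1) and $r\le v(h)$,
$$n\mathcal H_2\lesssim\varepsilon^2\log(eM),\qquad n\mathcal H_4\lesssim\varepsilon^4r^2\log(eM)\lesssim\varepsilon^4 .$$
The last step uses $M\le\max(1,1/h)\le1/r$.

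The invariant laws agree, so $\Lambda_k=\prod_{j<n}R_j$, where $R_j$ is the ratio of the pair densities at $(X_{jd},X_{jd+d})$. Under $\mathbb P_k$, the probability that some $R_j$ exceeds 4 is $O(n\mathcal H_4)$. Off that event, $\zeta_j=1-R_j^{-1/2}\le1/2$ for all $j$, and so
$$\log\Lambda_k\le2\sum_j(\zeta_j+\zeta_j^2).$$

We have $E_k\zeta_j^2=\mathcal H_2$. Also $E_k(R_j^{-1}\mid\mathcal F_{jd})=1$, which gives $2E_k(\zeta_j\mid\mathcal F_{jd})=E_k(\zeta_j^2\mid\mathcal F_{jd})$. Separating the martingale part,
$$E_k\Big|\sum_j(\zeta_j+\zeta_j^2)\Big|\le\sqrt{n\mathcal H_2}+\tfrac32n\mathcal H_2\lesssim\varepsilon\log(eM).$$
By Markov's inequality, $\mathbb P_k(\Lambda_k>eM)\lesssim\varepsilon$. Lemma 9 therefore applies for small $\varepsilon$.

**Case 2: $w>\eta\max(\sqrt d,db)$.**

*The alternatives.* Let $\psi_k$ be a fixed smooth bump rescaled into the interior of $I_k$, with values in $[0,1]$ and equal to 1 on the middle half. Keep $\sigma_0$ and put
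$$\mu_k=\mu_0+\varepsilon w\psi_k .$$

*Separation.* Lemma 5(ii) gives $(u^k-u^0)(x_k)\gtrsim\eta^2\varepsilon wd$. For $l\notin\{0,k\}$, (4.5) and (4.1) give
$$0\le(u^l-u^0)(x_k)\lesssim\varepsilon wd\,\frac{\sqrt d+db}{Kw}\lesssim\frac{\varepsilon wd}{K\eta}.$$
Fix $K$ to be a large multiple of $\eta^{-3}$. Then the targets are at mutual distance $\gtrsim\eta^2\varepsilon w\gtrsim\eta^2\varepsilon r$.

*The likelihood.* In this case $h\lesssim\omega(h)=r$, so $w\lesssim\min(1,v(h))$. The functions $\mu$, $\mu'$ and $\log f$ therefore change by $O(\varepsilon)$, and $\theta_k\in\Theta_L(c,\gamma,b)$ for small $\varepsilon$.

We may give the statistician the whole path on $[0,T]$. By Girsanov's theorem, under $\mathbb P_k$,
$$\log\Lambda_k=O(\varepsilon)+\mathcal N_T+\tfrac12\langle\mathcal N\rangle_T ,$$
where $\mathcal N$ is a martingale. By (5.1),
$$E_k\langle\mathcal N\rangle_T\lesssim\varepsilon^2w^2T\pi_0(I_k)\lesssim\varepsilon^2\log(eM).$$
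So Lemma 9 again applies for small $\varepsilon$. ∎

### 5.3 Proof of Corollary 2

(i) Put $h_0=1+\sqrt{db}$, so that $1/3\le\omega(h_0)\le2$. By (2.1), $r\to0$ if and only if $v(\varepsilon h_0)\to0$ for every $\varepsilon\in(0,1)$.

Since $bh_0\ge b\ge1$, the logarithm in $v(\varepsilon h_0)$ lies between 1 and $\log(e+1/\varepsilon)$. With a constant depending on $\varepsilon$, we also have
$$\gamma e^{\varepsilon bh_0/2}\lesssim G(\varepsilon h_0)\le\gamma e^{\varepsilon bh_0}.$$
Theorem 1 now gives the criterion.

(ii) We have $m=d^{-1}\int_0^dP_s\mu\,ds$, so (4.1) gives $\sup_C|m-\mu|\lesssim\sqrt d+dc$. Since $r\le r_0$, the upper bound follows from Theorem 1.

For the lower bound, use the alternatives of Case 2 with $h=r_0$. Their membership of the class and their likelihood bound used only $w\lesssim\min(1,v(h))$, which holds here. Their drifts are at mutual distance $\varepsilon w\asymp r_0$, so Lemma 9 applies. The criterion follows as in (i), with $h_0=1$. ∎

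### 5.4 Proof of Theorem 3

**(i)** For $2^i\le n<2^{i+1}$, use only the first $N=2^i$ transitions. Among the cells $[2k/i,(2k+1)/i)$, $k\in\mathbb Z$, retain those containing at least $i^5$ of the points $X_{jd}$, $j<N$. Each retained cell gives a node, whose coordinates are the mean position and the mean increment in that cell. Let $\widehat\mu_n$ be the polygon through the nodes, with its first and last edges prolonged. Put $\widehat\mu_n=0$ if there are fewer than two nodes.

Constants may now depend on $\theta$ and $d$. For large $i$, choose $y_-<0<y_+$ with $Nf(y_\pm)=1$. Since $\beta(x)\asymp1+|x|$, (4.2) gives $|y_\pm|\asymp\sqrt i$. It also gives, for some $\kappa_5>0$,
$$Nf\ge e^{\kappa_5\sqrt i}\ \text{ on }[y_-+1,y_+-1],\qquad N\pi\big([y_--1,y_++1]^c\big)\le e^{-\kappa_5\sqrt i}.$$
Only $O(i^{3/2})$ cells meet $[y_--1,y_++1]$. By the Borel–Cantelli lemma, the following hold almost surely for all large $i$:

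- All $X_{jd}$ with $j\le2N$ lie in $[y_--1,y_++1]$.
- All cells inside $[y_-+1,y_+-1]$ are retained, by (4.3).
- Every retained cell satisfies $|S_I|\lesssim\sqrt{iN_I}$. This follows from (4.6) and a union bound over the cells and the possible values of $N_I$.

By the last property and (4.4), each node lies at vertical distance $O(i^{-2})$ from the graph of $\mu_d$. The abscissae of the nodes are at least $1/i$ apart. If the edge used at $x$ joins the abscissae $x_1$ and $x_2$, then
$$|\widehat\mu_n(x)-\mu_d(x)|\lesssim i^{-2}\big(1+i|x-x_1|\big)+|x-x_1|\,|x-x_2|\sup|\mu_d''|,$$
where the supremum is over the convex hull of $x,x_1,x_2$.

On $[y_-+2,y_+-2]$ both distances are $O(1/i)$. Elsewhere in $D_n$ they are at most $\Delta_n+4$, and the supremum is $O(i^{-1/2})$ by (4.4). This proves (i).

**(ii)** Choose $\delta>0$ and a subsequence $(n_i)$ such that, with $y_i=\sqrt{2\log n_i}$ and $w_i=\delta\sqrt{y_i}$,
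$$\Delta_{n_i}\ge3w_i,\qquad\sum_{j<i}w_j^2\le w_i,$$
and the intervals $I_i=[y_i+w_i,y_i+2w_i]$ are disjoint. Let $\psi_i$ be the bump of Case 2 on $I_i$. For $\xi\in\{0,1\}^{\mathbb N}$ put
$$\mu_\xi(x)=-x-\varepsilon\sum_i\xi_iw_i\psi_i(x),\qquad\sigma=\sqrt2 .$$
For small $\varepsilon$ we have $-\frac32\le\mu_\xi'\le-\frac12$. These diffusions belong to $\Theta_4$, and they are $\widetilde\rho$-mixing by Lemma 10. Their densities satisfy $f_\xi\le2\varphi$ everywhere, and $f_\xi\ge e^{-w_i}\varphi$ to the left of $I_i$.

All limits below are uniform in $\xi$. Since $n_i\varphi(y_i+t)\asymp e^{-y_it-t^2/2}$,
$$n_i\pi_\xi\big([y_i-w_i,y_i]\big)\to\infty,\qquad n_iw_i^2\,\pi_\xi\big([y_i+w_i,\infty)\big)\to0 .$$
The first limit and (4.3) show that $I_i\subset D_{n_i}$ with probability tending to 1.

Let $\xi'$ differ from $\xi$ only in coordinate $i$. The two invariant densities are proportional to the left of $I_i$, so their total variation distance tends to 0. By Girsanov's theorem, Pinsker's inequality and the second limit, the same is true of the laws of the paths on $[0,n_id]$.

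On the other hand, Lemma 5(ii) shows that the two discrete drifts differ at the centre of $I_i$ by
$$\gtrsim\varepsilon w_i\min(d,w_i^2,w_i/y_i)=\varepsilon\delta^2$$
for large $i$. Hence there is $\delta'>0$ such that the probabilities of an error at least $\delta'$ on $D_{n_i}$, under $\xi$ and under $\xi'$, have sum at least $1-o(1)$.

Average over independent fair coordinates $\xi_i$. The mean probability of such an error is at least $1/2-o(1)$. By dominated convergence, this probability cannot tend to 0 for every $\xi$. ∎
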